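# NP-Hardness of Global Optimization in the Control of a Phase Field Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two hardness results for the distributed control of the phase field system with constant coefficients and a cubic nonlinearity in two and three dimensions. In the first, the state equation and the weights are fixed, the initial state is zero, the controls take values in $[0,1]$, and the input consists of desired states of polynomial size. It is NP-hard to decide whether a given local minimizer can be improved, even if it satisfies the strong second order condition under which the Lagrange–SQP–Newton method converges quadratically. In the second, the desired states are constants and the input is a rectangular domain with a bounded initial temperature. For suitably scaled weights, a small interface thickness $\xi$, and a latent heat of at most a small multiple of $1/|\log\xi|$, it is NP-hard to approximate the optimal value within any prescribed constant factor.

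**Key words** Optimal control, phase field equation, global optimality, SQP method, NP-hardness, hardness of approximation.

**AMS subject classifications** 49M37, 49K20, 68Q17, 90C26

## 1 Introduction

This paper is concerned with the computation of globally optimal heat sources for the phase field model [5]. The temperature $u$ and the order parameter $\varphi$ satisfy

$$u_t+\tfrac{\ell}{2}\varphi_t=\kappa\Delta u+f,\qquad \tau\varphi_t=\xi^2\Delta\varphi+g(\varphi)+2u\qquad\text{in }Q=\Omega\times(0,T),\tag{1.1}$$

with homogeneous Neumann conditions and initial values $u_0,\varphi_0$. Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, and $g(z)=az-cz^3$. The control problem is to minimize

$$j(f)=\int_Q\frac\alpha2(u-u_d)^2+\frac\beta2(\varphi-\varphi_d)^2+\frac\gamma2f^2\,dxdt\tag{1.2}$$

over the set $\mathcal F_{ad}$ of measurable functions with values in a compact interval $F$.

Existence of optimal controls, and uniqueness for small $T$, are due to Hoffmann and Jiang [11]. Heinkenschloss and Tröltzsch [10] proved that the Lagrange–SQP–Newton method converges quadratically near every point that satisfies a second order sufficient condition. For later SQP results under weaker second order conditions see [6]. These results are local. They do not say whether the limit is the best control, or whether the best control can be found efficiently.

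Tracking problems for nonlinear equations can have several global minimizers [7, 16]. A sufficient condition for global optimality in semilinear elliptic problems is given in [1], and a complete search method in Hilbert space is analyzed in [12]. Hardness results are classical for nonconvex programs [15] and for many finite dimensional control problems [4]. There the combinatorial instance is written into matrices that may be chosen freely. No such freedom exists in (1.1), (1.2). The equation has constant coefficients, the integrand is a convex quadratic, and the control set is convex. We know of no earlier hardness result for a problem of this kind.

We prove two such results.

*A fixed state equation.* Fix the domain, the horizon, the coefficients and the weights, and let $u_0=\varphi_0=0$ and $F=[0,1]$. Theorem 4.1 gives desired states for which $f=0$ satisfies the optimality conditions of [10] with coercivity constant $\min\{\alpha,\beta,\gamma\}$, and for which it is NP-hard to distinguish between

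$$j(f)\ge j(0)+\frac\gamma2\|f\|_{L^2}^2\ \text{ for all }f\in\mathcal F_{ad}\qquad\text{and}\qquad\min_{\mathcal F_{ad}} j\le j(0)-1.\tag{1.3}$$

Hence, unless P = NP, no globalization of the SQP method finds global minimizers in polynomial time. Unless NP = coNP, no criterion with polynomially checkable certificates is both necessary and sufficient for global optimality. The desired states grow polynomially with the instance. Proposition 4.2 shows that for bounded desired states, accuracy $\epsilon$ can be reached by solving a number of convex problems that is polynomial in $1/\epsilon$.

*Bounded data and thin interfaces.* In Theorem 6.1 the desired state is a homogeneous liquid, and the task is to melt a rectangular solid with little heating. The instance is encoded in a bounded initial temperature. It is NP-hard to come within any prescribed factor of the optimal cost. The ratio $\xi^2/(\kappa\tau)$ is an arbitrary fixed number, but the weights are scaled with the instance and the latent heat must satisfy $\ell\le\ell_0/|\log\xi|$. We do not know whether this last restriction can be removed.

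In both theorems the combinatorial answer can be read off from a good control without solving a differential equation. The difficulty therefore lies in the optimization itself.

The first proof uses the fact that both $u$ and $\varphi$ are tracked, which lets us place an arbitrarily weighted integral of $\varphi^3$ in the objective. The second proof reduces set cover to the choice of nucleation sites, in the spirit of the reduction for spreading processes on networks in [13]. Here no network is given, and fronts have no preferred direction. Crossings and one-way connections are produced by heat conduction, which erases features of different widths at different times.

Section 2 recalls the facts we need from [10] and rewrites the objective. Section 3 studies small heat sources, and Section 4 proves the first theorem. Section 5 analyzes nucleation and front propagation, and Section 6 proves the second theorem. The combinatorial problems are described in the appendix.

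In Sections 2–4 we assume:

**(A1)** $\Omega$ is a fixed bounded $C^2$ domain containing the origin. The numbers $T,\kappa,\xi,\tau,\ell,c,\alpha,\beta,\gamma>0$ and $a$ are fixed rationals. Moreover $u_0=\varphi_0=0$ and $F=[0,1]$.

In Sections 5–6 we assume instead:

**(A2)** $\Omega=(0,N)\times(0,m)\times(0,1)^{n-2}$ with integers $N,m\ge1$. The rationals $\kappa,D>0$ are fixed, $\tau=\xi^2/D$, and $g(z)=(z-z^3)/2$. Moreover $F=[0,1]$ or $F=[-1,1]$, $\varphi_0=-1$, $\alpha=\beta=1/|Q|$, and
$$\varphi_d=11/10,\qquad u_d=-g(\varphi_d)/2=231/4000.$$

A *spline* is a piecewise polynomial of bounded degree with rational coefficients on finitely many rational boxes. Functions in the input and output of algorithms are splines. To say that two alternatives are *NP-hard to distinguish* means that a polynomial time map sends the yes-instances of an NP-complete problem to one alternative and the no-instances to the other. The letter $C$ denotes positive constants that do not depend on the instance. We write $Kf$ for the solution of $w_t=\kappa\Delta w+f$ with zero initial and Neumann data.

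## 2 The State Equation and the Optimality Conditions

Let (A1) hold. By [10, Theorems 2.1, 2.2 and (2.3)], the state $(u(f),\varphi(f))$ exists and is unique, and $\varphi(f)$ is bounded in $L^\infty(Q)$ uniformly on $\mathcal F_{ad}$. Moreover, the state is a Lipschitz function of $f\in\mathcal F_{ad}\subset L^2$ with values in $(W_2^{2,1})^2\subset(L^{10})^2$. The difference of two order parameters thus solves a heat equation with right hand side in $L^{10}$, and

$$\|u(f)-u(\tilde f)\|_{L^2}+\|\varphi(f)-\varphi(\tilde f)\|_{L^\infty}\le C\|f-\tilde f\|_{L^2},\qquad f,\tilde f\in\mathcal F_{ad}.\tag{2.1}$$

The adjoint state $(p,\psi)$ of a control $f$ solves

$$\begin{aligned}-p_t&=\kappa\Delta p+2\psi+\alpha(u-u_d),\\-\tau\psi_t-\tfrac\ell2p_t&=\xi^2\Delta\psi+g'(\varphi)\psi+\beta(\varphi-\varphi_d)\end{aligned}\tag{2.2}$$

with zero Neumann and final data. The first order condition is $\int_Q(p+\gamma f)(\tilde f-f)\ge0$ for all $\tilde f\in\mathcal F_{ad}$. If $(u',\varphi')$ solves the linearized state equation with source $h$, then

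$$j''(f)[h,h]=\int_Q\alpha u'^2+\beta\varphi'^2+\gamma h^2+\psi g''(\varphi)\varphi'^2.\tag{2.3}$$

The second order condition of [10] asks that (2.3) be at least $\sigma\int_Q(u'^2+\varphi'^2+h^2)$ for some $\sigma>0$ and all $h\in L^2(Q)$. Under these two conditions the Lagrange–SQP–Newton method converges locally quadratically [10, Theorem 6.1(i)].

**Lemma 2.1** *Let* (A1) *hold. Let $\psi\in C_c^3(Q)$, and let $p\in C^3(\overline Q)$ be nonnegative with $\partial p/\partial n=0$ and $p(\cdot,T)=0$. Define*

$$\alpha u_d=p_t+\kappa\Delta p+2\psi,\qquad\beta\varphi_d=\tau\psi_t+\tfrac\ell2p_t+\xi^2\Delta\psi+a\psi.\tag{2.4}$$

*Then $f=0$ satisfies the first order condition and the second order condition with $\sigma=\min\{\alpha,\beta,\gamma\}$. For all $f\in\mathcal F_{ad}$,*

$$j(f)-j(0)=j_0(f)+\int_Qpf-c\int_Q\psi\varphi^3,\qquad j_0(f)=\frac12\int_Q\alpha u^2+\beta\varphi^2+\gamma f^2.\tag{2.5}$$

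**Proof:** The state of $f=0$ is zero, and by (2.4) its adjoint state is $(p,\psi)$. The optimality conditions follow from $p\ge0$ and $g''(0)=0$. Integration by parts gives

$$-\int_Q(\alpha u_du+\beta\varphi_d\varphi)=\int_Qp\,(u_t+\tfrac\ell2\varphi_t-\kappa\Delta u)+\psi\,(\tau\varphi_t-\xi^2\Delta\varphi-a\varphi-2u).$$

Inserting (1.1) yields (2.5). □

## 3 The Response to Small Heat Sources

Put $D=\xi^2/\tau$. On small scales (1.1) is close to the system

$$U_s=\kappa\Delta U+f,\qquad\tau\Phi_s=\xi^2\Delta\Phi+2U\qquad\text{in }\mathbb R^n\times(0,\infty)\tag{3.1}$$

with zero initial data. Its solution is the space–time convolution $\Phi=H*f$, where

$$H(y,s)=\frac2\tau\int_0^s\Gamma\big(y,\kappa s'+D(s-s')\big)\,ds',\qquad\Gamma(y,s)=(4\pi s)^{-n/2}e^{-|y|^2/4s}.$$

We also write $H(r,s)$ with $r=|y|$. Comparing the integrands shows that for $r\le r'$

$$e^{-C(r'^2-r^2)/s}\le\frac{H(r',s)}{H(r,s)}\le e^{-(r'^2-r^2)/(Cs)}.\tag{3.2}$$

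**Lemma 3.1** *Let* (A1) *hold and let $\rho$ be sufficiently small. If $f\in\mathcal F_{ad}$ vanishes outside $Q_\rho=B_\rho(0)\times(0,\rho^2)$, then*

$$\|\varphi(f)-H*f\|_{L^\infty(Q_\rho)}\le C\rho^{4-n/2}\|f\|_{L^2(Q)}.$$

**Proof:** Put $x=\rho y$, $t=\rho^2s$, $u=\rho^2U$, $\varphi=\rho^4\Phi$ and $f_\rho(y,s)=f(x,t)$. On $(\Omega/\rho)\times(0,1)$ we obtain

$$U_s-\kappa\Delta U+\tfrac\ell2\rho^2\Phi_s=r_1,\qquad\tau\Phi_s-\xi^2\Delta\Phi-2U-\rho^2q\Phi=r_2,\tag{3.3}$$

with $r_1=f_\rho$, $r_2=0$ and the bounded coefficient $q=a-c\varphi^2$.

Consider (3.3) as a linear system with general $r_1,r_2$ and zero initial data. The Neumann heat semigroup on $\Omega/\rho$ maps $L^2$ to $L^\infty$ with norm at most $Cs^{-n/4}$ for bounded $s$, uniformly in $\rho\le1$. This bound and the energy estimates give

$$\|U\|_{L^\infty L^2}\le\|r_1\|_{L^2}+C\rho^2\|\Phi_s\|_{L^2},$$

$$\|\Phi_s\|_{L^2}+\|\Phi\|_{L^\infty L^2}+\|\Phi\|_{L^\infty}\le C\big(\|U\|_{L^\infty L^2}+\|r_2\|_{L^\infty L^2}+\rho^2\|\Phi\|_{L^\infty L^2}\big).$$

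For small $\rho$ it follows that $\|\Phi\|_{L^\infty}\le C(\|r_1\|_{L^2}+\|r_2\|_{L^\infty L^2})$.

Let $(U^0,\Phi^0)$ solve (3.1) with source $f_\rho$. Its $L^\infty H^1$ norm and $\|\Phi^0_s\|_{L^2}$ are at most $C\|f_\rho\|_{L^2}$. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near the origin. Then $(U,\Phi)-\chi(\rho y)(U^0,\Phi^0)$ solves (3.3) with right hand sides of size $C\rho\|f_\rho\|_{L^2}$ in the norms above. Scaling back proves the lemma. □

We now encode a graph. By Lemma 7.1, it is NP-hard to decide whether a graph of the following kind has an independent set of given size $k\le N$.

**(G)** The degrees are at most three. The vertices $y_1,\dots,y_N$ are points of $\mathbb Z^2\subset\mathbb R^n$ with $|y_i|\le N^C$. For every vertex or edge $e$ and every $r\in[11/2,6]$ there is an explicit point $y_e(r)$ at distance $r$ from the vertices belonging to $e$ and at distance at least $7$ from all other vertices.

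We may assume that $N$ is large. For $\mu\in[0,1]^{N+1}$ put

$$|\mu|=\sum_{i=0}^N\mu_i,\qquad P(\mu)=\mu_0^2\sum_{i=1}^N\mu_i-\mu_0\sum_{\{i,i'\}\text{ edge}}\mu_i\mu_{i'}.$$

**Lemma 3.2** *Let* (A1) *and* (G) *hold. In polynomial time one can compute disjoint closed rational boxes $E_0,\dots,E_N\subset\Omega\times(0,T/2)$, with sides at least $N^{-C}$ and total measure at most $1/N$, and a spline $\psi\in C_c^3(\Omega\times(0,T/2))$ with $\|\psi\|_{C^3}\le N^C$, which have the following property. If $f\in\mathcal F_{ad}$ vanishes outside the boxes and has mean value $\mu_i$ on $E_i$, then*

$$\Big|c\int_Q\psi\,\varphi(f)^3-8P(\mu)\Big|\le CN^{-2}|\mu|.\tag{3.4}$$

**Proof:** Let $\eta=N^{-5}$. In steps (i) and (ii) we work with (3.1).

(i) *A sum of cubes.* By (3.2) we can choose $\vartheta=1/\lceil C\log N\rceil$ such that $H(7,\vartheta)\le\eta H(6,\vartheta)$. For $\nu=0,\dots,3$ put

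$$r_\nu=(36-\nu\vartheta)^{1/2},\qquad\lambda_\nu=H(r_\nu,\vartheta)/H(6,\vartheta).$$

Again by (3.2), the $\lambda_\nu$ are bounded and separated from each other, uniformly in $N$. Solving a Vandermonde system, we can write $X^2Y$ and $XY^2$ as linear combinations of the four cubes $(X+\lambda_\nu Y)^3$ with bounded coefficients.

For a vertex or edge $e$ let $\mu_e=\sum_{i\in e}\mu_i$. Since $2\mu_i\mu_{i'}=(\mu_i+\mu_{i'})^2-\mu_i^2-\mu_{i'}^2$, we obtain

$$P(\mu)=\sum_{e,\nu}w_{e\nu}(\mu_0+\lambda_\nu\mu_e)^3,\qquad|w_{e\nu}|\le C,\tag{3.5}$$

with $O(N)$ terms.

(ii) *Sources and observation points.* Let $\Theta$ be a large power of $N$. Place source $0$ at $(y,s)=(0,1)$ and source $i\ge1$ at $(y_i,\Theta)$. The observation points are $o_{e\nu}=(y_e(r_\nu),\Theta+\vartheta)$. Put $H_0=H(0,\Theta+\vartheta-1)$ and $H_1=H(6,\vartheta)$.

At $o_{e\nu}$ the kernel of source $0$ equals $H_0(1+O(\eta))$ by (3.2). The kernel of source $i\ge1$ equals $\lambda_\nu H_1$ if $i\in e$, and it is at most $\eta H_1$ otherwise.

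The numbers $H_0^{\pm1}$ and $H_1^{\pm1}$ are polynomially bounded in $N$. So are the first derivatives of $H$ for $\vartheta/2\le s\le2\Theta$. Hence there is an inverse polynomial $d$ such that moving the points by at most $d$ changes these kernel values by at most $\eta\min\{H_0,H_1\}$.

Choose boxes $E_i'$ of diameter at most $d$ around the sources, with inverse polynomial side lengths and with

$$|E_i'|=V\quad(i\ge1),\qquad|E_0'|=(1+O(\eta))\,VH_1/H_0.$$

Put $A=VH_1$. If $f'\ge0$ is supported in these boxes and has means $\mu_i$, then

$$H*f'=A\big(\mu_0+\lambda_\nu\mu_e+O(\eta|\mu|)\big)\quad\text{within distance }d\text{ of }o_{e\nu}.\tag{3.6}$$

(iii) *Scaling.* Let $E_i$ be the image of $E_i'$ under $(y,s)\mapsto(\rho y,\rho^2s)$. Let $O_{e\nu}$ be the image of the neighborhood in (3.6). All these sets lie in $Q_{\rho\Theta}$. We have

$$(H*f)(\rho y,\rho^2s)=\rho^4(H*f_\rho)(y,s),\qquad\|f\|^2_{L^2}\le\rho^{n+2}|\mu|.$$

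By Lemma 3.1, $|\varphi-H*f|\le C\Theta^4\rho^5|\mu|^{1/2}$ on $Q_{\rho\Theta}$. For a sufficiently small inverse polynomial $\rho$ this gives

$$(A\rho^4)^{-1}\varphi=\mu_0+\lambda_\nu\mu_e+O\big(\eta(|\mu|+|\mu|^{1/2})\big)\quad\text{on }O_{e\nu}.$$

Since $|\mu|\le N+1$, the cube of the left hand side differs from $(\mu_0+\lambda_\nu\mu_e)^3$ by $O(\eta N^2|\mu|)$.

Take nonnegative $C^3$ spline bumps $\chi_{e\nu}$ with support in $O_{e\nu}$, integral one and polynomially bounded derivatives. Set

$$\psi=\frac{8}{c\,(A\rho^4)^3}\sum_{e,\nu}w_{e\nu}\chi_{e\nu}.$$

Then (3.4) follows from (3.5). It remains true if each $w_{e\nu}$ is changed by $O(\eta)$, so the coefficients of $\psi$ can be taken rational. The construction only requires explicit one dimensional integrals to inverse polynomial accuracy, and it takes polynomial time. □

## 4 Hardness for a Fixed State Equation

**Theorem 4.1** *Let* (A1) *hold. Consider inputs consisting of splines $u_d,\varphi_d$ and an integer $R$, written in unary, that bounds their $C^1$ norms. It is NP-hard to distinguish between the two alternatives in* (1.3)*. This remains true if $f=0$ is known to satisfy the first order condition and the second order condition with $\sigma=\min\{\alpha,\beta,\gamma\}$.*

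*Moreover, unless* P = NP*, no polynomial time algorithm finds an admissible control with $j(f)<j(0)$ whenever the second alternative holds.*

**Proof:** Take a graph satisfying (G) and an integer $k\le N$. Let $\iota$ be the size of a largest independent set.

(i) *The finite dimensional problem.* For fixed $\mu_0$, the function $P$ is affine in each of the other variables. Its maximum is therefore attained at the indicator of a vertex set $I$. If $I$ spans $e(I)$ edges, then $|I|-e(I)\le\iota$. Hence

$$P(\mu)\le\mu_0^2|I|-\mu_0e(I)\le\iota\mu_0.\tag{4.1}$$

Let $L(\mu)=\sum_iL_i\mu_i$ with $L_0=k-\frac12$ and $L_i=1/(4N)$ for $i\ge1$. Then

$$P(\mu)\le(k-1)\mu_0\quad\Longrightarrow\quad L(\mu)-P(\mu)\ge|\mu|/(4N).\tag{4.2}$$

If $I$ is independent and $|I|=k$, then $L-P\le-1/4$ at the indicator of $\{0\}\cup I$.

(ii) *Controls outside the boxes.* Take $E_i$ and $\psi$ from Lemma 3.2, and let $M=\|\psi\|_{L^1}$. Given $f\in\mathcal F_{ad}$, let $\mu_i$ be its means on the boxes. Let $f^{in}$ be its restriction to the boxes and $f^{out}$ its restriction to the rest of $\Omega\times(0,T/2)$, both extended by zero.

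The values of $f$ after time $T/2$ do not affect $\varphi$ on the support of $\psi$. Put $\omega=\|f^{out}\|_{L^2}\le C$. By (2.1), $\|\varphi(f^{in})\|_{L^\infty}\le C\min\{1,|\mu|^{1/2}\}$, and

$$\Big|c\int_Q\psi\big(\varphi(f)^3-\varphi(f^{in})^3\big)\Big|\le CM\big(\omega^3+\omega|\mu|^{1/2}\big)\le\bar p\int_Qf^{out}+N^{-2}|\mu|\tag{4.3}$$

whenever $\bar p\ge C(M+M^2N^2)$. The last step uses Young's inequality and $\omega^2\le\int_Qf^{out}$.

(iii) *The desired states.* Put $p_i=8L_i/|E_i|$. Fix a polynomially bounded integer $\bar p\ge\max_ip_i$ for which (4.3) holds. Using product cutoff functions, construct a nonnegative $C^3$ spline $p$ with polynomially bounded derivatives such that:

- $p=\bar p$ outside the boxes for $t\le T/2$;
- $p\ge p_i$ on $E_i$, with equality on an inner box of measure at least $(1-N^{-5})|E_i|$;
- $p$ is independent of $x$ for $t\ge T/2$ and vanishes at $t=T$.

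Define $u_d,\varphi_d$ by (2.4). They are splines with $C^1$ norms at most $N^C$. Lemma 2.1 gives the optimality conditions at $f=0$.

(iv) *The two alternatives.* By (2.5), (3.4) and (4.3), every admissible control satisfies

$$j(f)-j(0)\ge j_0(f)+8\big(L(\mu)-P(\mu)\big)-CN^{-2}|\mu|.\tag{4.4}$$

If $\iota<k$ and $N$ is large, then (4.1) and (4.2) give $j(f)-j(0)\ge j_0(f)\ge\frac\gamma2\|f\|_{L^2}^2$.

If $I$ is an independent set of size $k$, let $f$ be the indicator of the inner boxes with indices in $\{0\}\cup I$. Then $\int_Qpf=8L(\mu)$, and $j_0(f)\le C/N$ by (2.1). Now (2.5) and (3.4) give $j(f)-j(0)\le-2+C/N\le-1$.

Finally, if $j(f)<j(0)$, then (4.2) and (4.4) force $P(\mu)>(k-1)\mu_0$. This inequality can be checked from $f$ in polynomial time. By (4.1) it proves $\iota\ge k$, which gives the last assertion. □

The next result is a counterpart to Theorem 4.1. Its proof is the usual enumeration over the nonconvex directions, cf. [19].

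**Proposition 4.2** *Let* (A1) *hold, let $R\ge1$ bound the $L^2$ norms of $u_d,\varphi_d$, and let $0<\epsilon\le1$. There are at most $(CR/\epsilon)^{d/2}$ strongly convex problems on $\mathcal F_{ad}$, with $d\le CR^{(n+2)/4}$, one of whose solutions satisfies $j(f)\le\min j+\epsilon$.*

**Proof:** The pair $(u'-Kh,\varphi')$ solves the linearized system with the source $2Kh$ in the second equation and no source in the first. The $L^2$ estimates for the linearized and adjoint systems [10, Theorems 2.4, 3.1] give $\|\varphi'\|_{L^4}\le C\|Kh\|_{L^2}$ and $\|\psi\|_{L^2}\le CR$, uniformly on $\mathcal F_{ad}$. By (2.3),

$$j''(f)[h,h]\ge\gamma\|h\|_{L^2}^2-C_1R\|Kh\|_{L^2}^2.$$

Consider the products of $\cos(l\pi t/T)$, $0\le l\le\Lambda$, with the Neumann eigenfunctions of eigenvalue at most $\Lambda$. Let $\Pi$ be the orthogonal projection onto their span. Its rank is $d\le C\Lambda^{1+n/2}$, and $\|Kh-\Pi Kh\|_{L^2}\le C\Lambda^{-1}\|h\|_{L^2}$. For $\Lambda=CR^{1/2}$ all the functionals

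$$j_w(f)=j(f)+C_1R\|\Pi Kf-w\|_{L^2}^2$$

are therefore strongly convex.

Let $w$ run through a net of radius $(\epsilon/(C_1R))^{1/2}$ in a $d$-dimensional ball of radius $C$ containing $\Pi K\mathcal F_{ad}$. Let $f_*$ be optimal, and take the point $w$ of the net nearest to $\Pi Kf_*$. The minimizer $f_w$ of $j_w$ obeys $j(f_w)\le j_w(f_w)\le j_w(f_*)\le j(f_*)+\epsilon$. □

## 5 Nucleation and Propagation of Thin Interfaces

From now on (A2) holds. By even reflection we regard all functions as periodic on $\mathbb R^n$. For the data used below, the states belong to $W_q^{2,1}$ for every finite $q$, and $\varphi$ is a classical solution. In the variables $y=x/\xi$, $s=t/\tau$ it satisfies

$$\varphi_s=\Delta\varphi+g(\varphi)+2u.\tag{5.1}$$

The function $g$ has its local minimum at $z_*=-1/\sqrt3$. Put $u_*=-g(z_*)/2=1/(6\sqrt3)$, and note that

$$1/40<u_d<u_*<1/8.$$

The constant $z_*$ is a supersolution of (5.1) wherever $u\le u_*$. Thus a solid region whose boundary stays solid cannot melt unless its temperature exceeds $u_*$.

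**Lemma 5.1** *Let $\varphi$ solve* (5.1) *with $|\varphi|\le2$.*

(i) *Let $u_1$ be a constant with $g+2u_1>0$ on $[z_0,z_1]$. There is a number $\rho$, depending only on $n,u_1,z_0,z_1$, with the following property. Suppose that $u\ge u_1$ and $\varphi\ge z_0$ on $\overline B_\rho(y)\times[\max\{0,s-\rho\},s]$, and that $s\ge\rho$ or $\varphi(\cdot,0)>z_1$. Then $\varphi(y,s)\ge z_1$. The same statement holds for $(-u,-\varphi)$.*

(ii) *There are $\rho,v_0>0$, depending only on $n$, with the following property. Let $y(s)$, $s_0\le s\le s_1$, be a curve of speed at most $v_0$. Suppose that $u(\cdot,s)\ge1/40$ on $B_\rho(y(s))$ for all $s$, and that $\varphi(\cdot,s_0)\ge1$ on $B_\rho(y(s_0))$. Then $\varphi(y(s),s)\ge1$ on $[s_0,s_1]$.*

**Proof:** (i) The function

$$Z(y',s')=z_1-(z_1-z_0+1)\big(|y'-y|^2/\rho^2+(s-s')/\rho\big)$$

is strictly below $\varphi$ on the parabolic boundary of the cylinder. At a first point of contact, the common value lies in $[z_0,z_1]$ and $g(\varphi)+2u_1\le Z_{s'}-\Delta Z=O(1/\rho)$. This is impossible for large $\rho$. The last statement holds because $g$ is odd.

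(ii) We use a subsolution of the type introduced in [2]. Solve

$$q''+\nu q'+g(q)+\tfrac1{20}=0,\qquad q(0)=1,\quad q'(0)=0.$$

For $\nu=0$ we have $\frac12q'^2=\frac18(q^2-1)^2+\frac1{20}(1-q)$ and $q''(0)<0$. Hence $q$ decreases to $-2$ at a finite point $\rho_1$, with $q'<0$ on $(0,\rho_1]$. The same is true for some small $\nu>0$, which we fix.

Put $\rho_0=2n/\nu$, $\rho=\rho_0+\rho_1$ and $v_0=\nu/2$. On $B_\rho(y(s))$ the function $Z=q\big((|y-y(s)|-\rho_0)_+\big)$ satisfies, almost everywhere,

$$Z_s-\Delta Z-g(Z)-2u\le\big(v_0+(n-1)/\rho_0-\nu\big)|q'|\le0.$$

It is at most $1$, and it equals $-2$ on the lateral boundary. The comparison principle gives $Z\le\varphi$. □

We now encode sets $S_1,\dots,S_N\subset\{1,\dots,m\}$ in the initial temperature. Let $\delta>0$ be a small rational number. Below, $o(1)$ refers to $\delta\to0$ and is uniform in the instance. Define

$$T=\delta^4,\qquad t_2=\delta^6,\qquad t_1=\delta^{10},\qquad t_0=\frac{\delta^{12}}{224\,\kappa|\log\delta|}.$$

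Fix a rational number $u_h$ with $t_0/10\le u_*-u_h\le t_0/8$.

*Column* $i$ is the set $i-1\le x_1\le i$, and its *axis* is $x_1=i-\frac12$. *Row* $j$ is the set $j-1\le x_2\le j$. Their intersection is *tile* $(i,j)$. For $n=3$ all these sets extend in the direction $x_3$.

Start with the constant function $u_d$. Give it the value $-1/4$ on

- the *walls* $\operatorname{dist}(x_2,\mathbb Z)\le\delta$,
- the *fences* $\operatorname{dist}(x_1,\mathbb Z)\le\delta^4$,
- the *sleeves* $|x_1-i+\frac12|\le\delta^4$ in those tiles $(i,j)$ with $j\notin S_i$.

Then give it the value $u_h$ on the *wires* $|x_1-i+\frac12|\le\delta^6$, which run through all rows. Let $u_0$ be the convolution of this step function with an even product B-spline of integral one supported in $[-\delta^6/4,\delta^6/4]^n$. Then $u_0$ is a spline that satisfies the Neumann condition. We have $|u_0|\le1/4$, and the $W^2_\infty$ norm of $u_0$ is bounded in terms of $\delta$.

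The construction works as follows. A little heating melts a whole wire, and with it the tiles of that column which have no sleeve. By time $t_1$ the wires have frozen inside the walls and sleeves. Only afterwards do the fences and sleeves disappear, and the liquid then spreads along the rows.

To prove this, let $\bar u=e^{t\kappa\Delta}u_0$. If $j\notin S_i$, we call the two parts of tile $(i,j)$ with $|x_1-i+\frac12|\ge\delta^4/2$ its *halves*, and the rest its *core*. Let $\mathcal C\subset\overline Q$ consist of

- the sets $x_1\in\mathbb Z$ and the boundaries of all halves (taken in the variables $x_1,x_2$), for $0\le t\le t_1$;
- all cores, at $t=t_1$;
- the sets $x_2\in\mathbb Z$, for $t_1\le t\le T$.

**Lemma 5.2** *For small $\delta$ the following statements hold.*

(a) *$\bar u\le u_h$ everywhere, and $\bar u\le u_h-T$ for $224t_0\le t\le T$.*

(b) *$\bar u\ge u_h-\delta^{14}$ within distance $\delta^6/4$ of an axis, for $t\le t_0$.*

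(c) *$\bar u\le u_d+o(1)$ at distance at least $\delta^4/4$ from the axes.*

(d) *If $(x,t)\in\mathcal C$, then $\bar u=-\frac14+o(1)$ on $B_{\delta^4/8}(x)\times[\max\{0,t-t_1/2\},t]$.*

(e) *If $j\in S_i$, then $\bar u\ge u_d-o(1)$ within distance $1/4$ of the center of tile $(i,j)$.*

(f) *$\bar u=u_d+o(1)$ if $t_2\le t\le T$ and $\operatorname{dist}(x_2,\mathbb Z)\ge2\delta$.*

**Proof:** The function $\bar u$ is an average of Gaussian means of the step function, with centers shifted by at most $\delta^6/4$ in each coordinate. The Gaussian mass outside a centered strip of half width $w$ is $\operatorname{erfc}(w/\sqrt{4\kappa t})\le e^{-w^2/4\kappa t}$. Taking $w=\delta^6/2$ gives (b).

For $t\ge224t_0$, the mass outside the nearest wire is at least $\operatorname{erfc}(\frac12|\log\delta|^{1/2})\ge2\delta$. The other wires have mass at most $\delta$. Hence $\bar u\le u_h-\delta(u_h-u_d)$, which proves (a).

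The remaining statements follow from two facts. A set whose distance from the center is much larger than $\sqrt t$ has mass $o(1)$. A family of strips with spacing at least $1/2$ and width much smaller than $\sqrt t$ also has mass $o(1)$. Each of the lengths

$$\delta^6\ \text{(wires)},\quad\sqrt{t_1},\quad\delta^4\ \text{(fences, sleeves)},\quad\sqrt{t_2},\quad\sqrt T,\quad\delta\ \text{(walls)}$$

is $\delta$ times the next one.

Thus the wires are negligible if $t\ge t_1/2$ or if the distance from the axes is at least $\delta^4/4$. This gives (c). On the cylinders in (d), both the wires and the region with value $u_d$ are negligible. In (e) the region with value $-1/4$ is negligible. In (f) the walls are negligible by distance, and the fences, sleeves and wires by width. □

**Lemma 5.3** *There is an $\ell_0>0$, depending only on $\delta,\kappa,D,n$, such that for $\xi\le1/2$, $0<\ell\le\ell_0/|\log\xi|$ and all $f\in\mathcal F_{ad}$*

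$$|\varphi|\le2,\qquad|u-\bar u-Kf|\le t_0/20\qquad\text{in }Q.\tag{5.2}$$

**Proof:** Put $v=u-\bar u-Kf$, and note that $|Kf|\le T$. As long as $|v|\le t_0/20$ we have $|u|\le1/2$, and comparison with the constants $\pm2$ gives $|\varphi|\le2$. The source in (5.1) is then bounded. Since $\varphi_0$ is constant, heat kernel estimates yield

$$\|\varphi(t)-\varphi(t')\|_{L^\infty}\le C\min\{1,|t-t'|/\tau\}^{1/2}.$$

Now $v=-\frac\ell2K\varphi_t$, and integration by parts gives

$$(K\varphi_t)(t)=e^{t\kappa\Delta}(\varphi(t)-\varphi_0)+\int_0^t\kappa\Delta e^{(t-t')\kappa\Delta}\big(\varphi(t')-\varphi(t)\big)\,dt'.$$

The operator $\kappa\Delta e^{t\kappa\Delta}$ has norm at most $C/t$ on $L^\infty$. Hence $|v|\le C\ell|\log\xi|$, which is at most $t_0/40$ for small $\ell_0$. By continuity the bounds hold up to time $T$. □

In particular $u=\bar u+o(1)$ for every admissible control. For the rest of this section, $\delta$ is small and

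$$0<\xi\le\frac{\xi_0}{N+m},\qquad0<\ell\le\frac{\ell_0}{|\log\xi|},\tag{5.3}$$

where $\xi_0$ is sufficiently small in terms of $\delta,\kappa,D,n$. In the variables $(x,t)$, the cylinders of Lemma 5.1 have radius $\rho\xi$ and duration $\rho\tau$. They therefore fit into neighborhoods whose size depends only on $\delta$.

Fix a rational number $E$ with $t_0^{1+n/2}\le E\le2t_0^{1+n/2}$.

**Lemma 5.4** *There is an integer $C_0\ge1$, depending only on $\kappa$ and $n$, with the following properties.*

(i) *For $f\in\mathcal F_{ad}$ let $I(f)$ be the set of those $i$ for which $\int_0^T\!\int_{\text{column }i}f^2\ge2E/C_0$. If $j\notin\bigcup_{i\in I(f)}S_i$, then $\varphi\le z_*$ in row $j$ for $t_1\le t\le T$.*

(ii) *If $k$ of the sets cover $\{1,\dots,m\}$, then there is an $f\in\mathcal F_{ad}$ with $\|f\|^2_{L^2}\le C_0kE$ for which the two tracking terms in* (1.2) *are $o(1)$.*

**Proof:** (i) Suppose that $u(x,t)>u_*$ at a point of column $i$. By Lemma 5.2(a),(c) and (5.2), we have $t\le224t_0$, the point $x$ is within $\delta^4/4$ of the axis, and $(Kf)(x,t)\ge t_0/20$.

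In Duhamel's formula for $Kf$, the last $t_0/80$ units of time contribute at most $t_0/80$. The other columns contribute $o(1)t_0$. The Neumann heat kernel at time lag $t'\le1$ has squared $L^2(\Omega)$ norm at most $Ct'^{-n/2}$. The Cauchy–Schwarz inequality therefore gives

$$\Big(\frac{t_0}{40}\Big)^2\le C\int_{t_0/80}^{224t_0}t'^{-n/2}\,dt'\ \int_0^T\!\!\int_{\text{column }i}f^2,$$

where $C$ depends only on $\kappa,n$. For large $C_0$ this implies $i\in I(f)$. Thus $u\le u_*$ at all times in every column with $i\notin I(f)$. By Lemma 5.2(a) and (5.2), we also have $u\le u_*$ everywhere for $t\ge t_1$.

Next apply Lemma 5.1(i) to $(-u,-\varphi)$ with $u_1=1/8$ and $[z_0,z_1]=[-2,3/4]$. By Lemma 5.2(d),

$$\varphi\le-3/4<z_*\quad\text{on }\mathcal C.\tag{5.4}$$

Let $j$ be as in the statement. We claim that $\varphi(\cdot,t_1)\le z_*$ on every tile $(i,j)$. If $i\notin I(f)$, this follows from (5.4) by comparison with $z_*$ in column $i$ during $[0,t_1]$. If $i\in I(f)$, then $j\notin S_i$. In this case we compare with $z_*$ in each of the two halves, where $u\le u_*$ by Lemma 5.2(c). On the core we use (5.4) directly.

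Finally, we compare with $z_*$ in row $j$ during $[t_1,T]$, using (5.4) on its sides.

(ii) For each $i$ in the cover let $x^i$ be the center of tile $(i,1)$. Put $f=1$ on the sets $B_{C_2\sqrt{t_0}}(x^i)\times(0,t_0)$, and $f=0$ elsewhere. Choose $C_2=C_2(\kappa,n)$ so large that $Kf\ge t/2$ on $B_{\sqrt{t_0}}(x^i)$ for $t\le t_0$. Then $\|f\|_{L^2}^2\le C_0kE$ for large $C_0$.

By Lemma 5.2(b) and (5.2), on $B_{\sqrt{t_0}}(x^i)\times[t_0/2,t_0]$ we have

$$u\ge u_*-\frac{t_0}8-\delta^{14}+\frac{t_0}4-\frac{t_0}{20}\ge u_*+\frac{t_0}{20}.$$

Lemma 5.1(i) with $[z_0,z_1]=[-2,1]$ gives $\varphi(\cdot,3t_0/4)\ge1$ on $B_{\sqrt{t_0}/2}(x^i)$.

Let $x$ be a point of row $j$ with $\operatorname{dist}(x_2,\mathbb Z)\ge3\delta$. Choose $i$ in the cover with $j\in S_i$. Consider the curve that leaves $x^i$ at time $3t_0/4$ and follows the axis to the center of tile $(i,j)$, arriving at time $t_0$. It rests there until $t_2$, moves straight to $x$ during $[t_2,2t_2]$, and then rests again.

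By Lemma 5.2(b),(e),(f), we have $u\ge1/40$ within distance $\delta^6/4$ of this curve. Its speed is at most $C(N+m)/t_0$, which by (5.3) is less than $v_0\xi/\tau=v_0D/\xi$. Lemma 5.1(ii) gives $\varphi(x,t)\ge1$ for $t\ge2t_2$.

On this set $|u-u_d|\le\eta$ for some positive $\eta=\eta(\delta)=o(1)$. Since $g'\le-1$ on $[1,2]$, we can apply Lemma 5.1(i) from below on $[1,\varphi_d-3\eta]$ and from above on $[\varphi_d+3\eta,2]$. This yields

$$|\varphi-\varphi_d|\le3\eta\qquad\text{for }t\ge3t_2,\quad\operatorname{dist}(x_2,\mathbb Z)\ge4\delta.$$

The rest of $Q$ has measure $o(1)|Q|$, and the states are bounded. Since $\alpha=\beta=1/|Q|$, the tracking terms are $o(1)$. □

## 6 Hardness of Approximation for Bounded Data

**Theorem 6.1** *Let* (A2) *hold and let $r>1$. There are positive rationals $T,\gamma_0,\xi_0,\ell_0,\theta_*$ with the following property. Consider inputs consisting of integers $N,m,k$, written in unary, and a spline $u_0$ with $|u_0|\le1/4$ whose $W^2_\infty$ norm is bounded independently of the input. Let $\gamma=\gamma_0/k$. It is NP-hard to distinguish between*

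(i) *$\min j\le\theta_*$ for all $\xi,\ell$ satisfying* (5.3)*, and*

(ii) *$\min j\ge r\theta_*$ for all $\xi,\ell$ satisfying* (5.3)*.*

*Moreover, unless* P = NP*, no polynomial time algorithm, given such an input and rational $\xi,\ell$ satisfying* (5.3)*, finds an admissible control with $j(f)<r\theta_*$ whenever* (i) *holds.*

**Proof:** Choose an integer $B\ge rC_0^2$, and let $\theta$ be the number given by Lemma 7.2. This can be done before $\delta$ is chosen, because $C_0$ does not depend on $\delta$. Now fix $\delta$ so small that the results of Section 5 hold and the tracking terms in Lemma 5.4(ii) are at most $\theta/2$. Put $\gamma_0=\theta/E$ and $\theta_*=C_0\theta$.

Given an instance from Lemma 7.2, construct $u_0$ as in Section 5. This takes polynomial time. If $k$ sets form a cover, then Lemma 5.4(ii) gives

$$\min j\le\frac\theta2+\frac\gamma2C_0kE\le\theta_*.$$

For $I\subset\{1,\dots,N\}$ let $\omega(I)$ be the fraction of $\{1,\dots,m\}$ that is not covered by the sets $S_i$, $i\in I$. We have $\frac12(\varphi_d-z_*)^2(1-t_1/T)\ge1$. Hence, by Lemma 5.4(i), every admissible control satisfies

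$$j(f)\ge\frac{\theta\,|I(f)|}{C_0k}+\omega(I(f)).\tag{6.1}$$

If $j(f)<r\theta_*\le B\theta/C_0$, it follows that $|I(f)|<Bk$ and $\omega(I(f))<B\theta$. No such set exists in the second alternative of Lemma 7.2, so (ii) holds in that case.

The set $I(f)$ can be computed from $f$, and the two inequalities can be checked, in polynomial time. This proves the last assertion. □

One may take $\xi=\xi_0/(N+m)$, so that all lengths and times in the problem are polynomially related. By (5.2), $j(0)$ is bounded by an absolute constant. Unless P = NP, the theorem therefore also excludes the computation of a uniformly bounded optimal value to a certain fixed absolute accuracy. Changing the signs of $u,\varphi,f$ and of the data gives the corresponding result for the solidification of an undercooled melt.

## 7 Appendix

We derive the two combinatorial statements used above. Both reductions are standard. The first follows the treatment of unit disk graphs in [8], and the second follows [14].

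**Lemma 7.1** *The independent set problem is NP-hard for graphs satisfying* (G)*.*

**Proof:** The problem is NP-hard for planar graphs of degree at most three [9]. Such a graph can be drawn, in polynomial time, in an integer grid of polynomial size, with its edges as internally disjoint grid paths [18].

Enlarge the drawing by the factor $110$. Divide each grid segment that is used into eleven pieces of length $10$ or ten pieces of length $11$, in such a way that every path has an odd number of pieces. The endpoints of the pieces are the new vertices. Replacing an edge by a path with $2l+1$ edges raises the independence number by exactly $l$. Hence the new problem is equivalent to the old one.

If two vertices have distance at most $13$, then each of their coordinates differs either by zero or by at least $10$. For a vertex $e=\{i\}$ put $y_e(r)=y_i+r(1,1)/\sqrt2$. Its squared distance from any other vertex within distance $13$ of $y_i$ is at least

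$$r^2/2+(10-r/\sqrt2)^2\ge50.$$

For an edge $e$ take $y_e(r)$ on the perpendicular bisector. It is at most $\sqrt{11}$ away from the edge, and the corresponding lower bound is $5^2+(10-\sqrt{11})^2>49$. All remaining vertices have distance at least $7$ from $y_e(r)$ by the triangle inequality. □

**Lemma 7.2** *For every integer $B\ge1$ there is a rational $\theta>0$ such that, given $k$ and sets $S_1,\dots,S_N\subset\{1,\dots,m\}$, the following alternatives are NP-hard to distinguish: some $k$ of the sets cover $\{1,\dots,m\}$, or every family of at most $Bk$ of the sets leaves at least $B\theta m$ elements uncovered.*

**Proof:** We use the following consequence of the PCP theorem and parallel repetition [17]; see [3, Theorem 22.15]. Consider $k$ variables with values in a finite alphabet $\Sigma$, and constraints $e$ of the form $\pi_e(v)=v'$ on pairs of variables. Suppose that all variables occur in the same number of constraints. For every $\epsilon>0$ there is a $\Sigma$ for which it is NP-hard to distinguish satisfiable systems from systems in which no assignment satisfies a fraction $\epsilon$ of the constraints. We take $\epsilon=1/(32B^2)$.

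The elements to be covered are the pairs $(e,W)$ with $W\subset\Sigma$. There is one set for each variable and each value $\sigma\in\Sigma$. It contains $(e,W)$ if the variable is the first one in $e$ and $\pi_e(\sigma)\in W$, or if it is the second one and $\sigma\notin W$. A satisfying assignment gives a cover by $k$ sets.

Put $\theta=2^{-|\Sigma|}/(4B)$. Suppose that at most $Bk$ sets leave less than a fraction $B\theta$ of the elements uncovered. Let $\Lambda(v)$ be the list of values chosen for the variable $v$.

If $\pi_e(\Lambda(v))\cap\Lambda(v')=\emptyset$, then $(e,\Lambda(v'))$ is uncovered. So this intersection is nonempty for at least three quarters of the constraints. The mean of $|\Lambda(v)|+|\Lambda(v')|$ over the constraints is at most $2B$, so this sum is at most $8B$ for at least three quarters of them. At least half of the constraints have both properties.

Choose the value of each variable at random from its list, and arbitrarily if the list is empty. Each of these constraints is then satisfied with probability at least $1/(16B^2)$. Hence some assignment satisfies a fraction $\epsilon$ of all constraints, which excludes the second kind of system. □

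## References

[1] A. AHMAD ALI, K. DECKELNICK, AND M. HINZE, *Global minima for semilinear optimal control problems*, Comput. Optim. Appl., 65 (2016), pp. 261–288.

[2] D. G. ARONSON AND H. F. WEINBERGER, *Multidimensional nonlinear diffusion arising in population genetics*, Adv. Math., 30 (1978), pp. 33–76.

[3] S. ARORA AND B. BARAK, *Computational Complexity: A Modern Approach*, Cambridge University Press, Cambridge, 2009.

[4] V. D. BLONDEL AND J. N. TSITSIKLIS, *A survey of computational complexity results in systems and control*, Automatica, 36 (2000), pp. 1249–1274.

[5] G. CAGINALP, *An analysis of a phase field model of a free boundary*, Arch. Rational Mech. Anal., 92 (1986), pp. 205–245.

[6] E. CASAS AND M. MATEOS, *Quadratic convergence of an SQP method for some optimization problems with applications to control theory*, preprint, 2025.

[7] C. CHRISTOF AND D. HAFEMEYER, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, arXiv:2007.08250, 2020.

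[8] B. N. CLARK, C. J. COLBOURN, AND D. S. JOHNSON, *Unit disk graphs*, Discrete Math., 86 (1990), pp. 165–177.

[9] M. R. GAREY AND D. S. JOHNSON, *The rectilinear Steiner tree problem is NP-complete*, SIAM J. Appl. Math., 32 (1977), pp. 826–834.

[10] M. HEINKENSCHLOSS AND F. TRÖLTZSCH, *Analysis of the Lagrange–SQP–Newton method for the control of a phase field equation*, Control Cybernet., 28 (1999), pp. 177–211. Cited with the numbering of the October 1998 preprint.

[11] K.-H. HOFFMANN AND L. JIANG, *Optimal control of a phase field model for solidification*, Numer. Funct. Anal. Optim., 13 (1992), pp. 11–27.

[12] B. HOUSKA AND B. CHACHUAT, *Global optimization in Hilbert space*, Math. Program., 173 (2019), pp. 221–249.

[13] D. KEMPE, J. KLEINBERG, AND É. TARDOS, *Maximizing the spread of influence through a social network*, in Proc. 9th ACM SIGKDD Conference, 2003, pp. 137–146.

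[14] C. LUND AND M. YANNAKAKIS, *On the hardness of approximating minimization problems*, J. ACM, 41 (1994), pp. 960–981.

[15] K. G. MURTY AND S. N. KABADI, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., 39 (1987), pp. 117–129.

[16] D. PIGHIN, *Nonuniqueness of minimizers for semilinear optimal control problems*, J. Eur. Math. Soc., 25 (2023), pp. 2127–2162.

[17] R. RAZ, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[18] L. G. VALIANT, *Universality considerations in VLSI circuits*, IEEE Trans. Comput., 30 (1981), pp. 135–140.

[19] S. A. VAVASIS, *Approximation algorithms for indefinite quadratic programming*, Math. Program., 57 (1992), pp. 279–311.
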